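# Uniform Solution Sampling Using a Weak Guess As an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider samplers that explore a search tree level by level with a small population of partial solutions, and we determine what they must be told in order to be uniform. Suppose a procedure is shown polynomially many nodes, one of which holds all but an inverse-polynomial fraction of their solutions. We prove that if it points at this node noticeably more often than a blind guess would, then solutions can be sampled almost uniformly and counted approximately in polynomial time. The converse also holds, so this characterizes efficient approximate counting for self-reducible problems. The same resampling step turns a dynamic program that prunes its tables into a sampler of its distinct solutions. Finally, we obtain approximation schemes for missed deadlines in stochastic project networks, for context-free grammars with a cost budget, and for packing programs of bounded treewidth.

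## 1 Introduction

Sampling from the solutions of a set of hard constraints is a basic step in probabilistic reasoning, and local Markov chains often fail at it. Ermon, Gomes and Selman [1] proposed SearchTreeSampler as an alternative. It descends the search tree with a population of partial assignments, uses a constraint solver to remove those that cannot be completed, and subsamples the others. They proved that a single level is nearly uniform when its input is exactly uniform, and studied the full recursion empirically.

The full recursion can fail badly, because the one node that leads to most of the solutions may be subsampled away. The sampler therefore needs more information than satisfiability. The classical sufficient condition is due to Sinclair and Jerrum [2]: it is enough to estimate the number of solutions below every node within a polynomial factor. However, producing such an estimate is often the whole difficulty. Counting the words accepted by a nondeterministic automaton, for instance, remained open for decades [3].

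In this paper we show that no numerical estimate is needed, nor even the ability to compare two nodes. It suffices to beat blind guessing, by an inverse-polynomial margin, at spotting an overwhelmingly dominant node in a list of polynomial length (Theorem 2). In particular, it suffices to name *one* member of the list that is *not* dominant. The condition is also necessary.

The algorithm is a level-by-level sampler that protects a few nodes from subsampling. We bound its bias on every individual solution over the entire recursion (Theorem 1). We then extend the method to dynamic programs that share subproblems and may generate a solution many times (Theorem 3). Several known approximation schemes follow in a few lines each, along with three that, to our knowledge, are new.

## 2 Problem Definition

An instance is a function $f:[q]^n\to\mathbb{Q}_{\ge0}$ with $q\ge2$. For uniform solution sampling, $f$ is the indicator of the solution set. A node of level $i$ is a prefix $u\in[q]^i$, and its *count* is

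$$Z(u)=\sum_{y\in[q]^{n-i}}f(uy).$$

We write $Z(A)=\sum_{u\in A}Z(u)$ for a set of nodes, and $Z$ for the count of the root. The nodes with positive count are the *pseudosolutions* of [1].

A *problem* is a family of instances for which $n$ and $q$ are polynomially bounded and $f$ can be evaluated in polynomial time. As usual for self-reducible problems, algorithms must work below any given node $u$.

- An *FPRAS* returns $Z(u)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.
- A *sampler*, given $u$ with $Z(u)>0$, returns each completion $\sigma$ of $u$ with probability within a factor $e^{\pm\varepsilon}$ of $f(\sigma)/Z(u)$. It may report failure with the remaining probability.

Both must run in time polynomial in the input size and $1/\varepsilon$. Throughout, $0<\varepsilon\le1$ and $K\ge1$.

**Definition 1.** *A member $u$ of a set $A$ of nodes is* dominant *if $Z(u)>K\,Z(A\setminus\{u\})$. An $(m,K,\gamma)$-*guesser *is a randomized procedure that receives a set of $m\ge2$ nodes of one level and names one of them. If the set has a dominant member, it must be named with probability at least $1/m+\gamma$. Otherwise nothing is required.*

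Blind guessing achieves $\gamma=0$. If we can exclude one non-dominant member, guessing among the rest achieves $\gamma=1/(m(m-1))$. The answers on different sets need not be consistent with any ranking.

## 3 Background on Sampling from Search Trees

### 3.1 Population Methods

Knuth's estimator [4] follows a single random path. "Go with the winners" [5], stochastic enumeration [6] and SearchTreeSampler [1] follow many paths at once. Their accuracy depends on how balanced the tree is, and Stockmeyer [7] showed that exploring a general tree requires exponentially many queries. Our guarantees make no assumption on balance.

### 3.2 Boosting Weak Oracles

For self-reducible problems, sampling and approximate counting are equivalent [8], and both follow from polynomial-factor estimates [2]. Such estimates give a guesser with $m=2$, so Theorem 2 starts from a weaker oracle. Its analogue for decision problems is that self-reducible P-selective sets are in P [9]. Lemma 2 below adapts Ko's tournament argument [10] from that setting.

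### 3.3 Automata, Grammars and Sparsifiers

An FPRAS is known for nondeterministic automata [3], and for context-free grammars and DNNF circuits [11], with a simpler estimator in [12]. Lemmas 3 and 4 extend the overlap and substitution arguments of Meel and de Colnet [11] to pruned programs.

Other schemes repeatedly shrink a weighted set of partial solutions, for counting paths [13] or for estimating total variation distance [14]. The size of a sparsifier that is accurate for *every* completion is governed by non-redundancy [15]. Theorem 2 also applies when all such sparsifiers are exponentially large (Section 6.2).

Our resampling step borrows two devices. Setting aside several disjoint certificates and subsampling the rest comes from graph sparsification [16]. Halving classes of equal weight while protecting some items comes from quantile sketches [17].

## 4 Black-Box Sampling

We first work with a more convenient oracle. Section 4.3 builds it from a guesser.

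**Definition 2.** *An $(r,K)$-*selector *is a possibly randomized procedure that receives a set $A$ of nodes of one level and returns $R\subseteq A$ with $|R|\le r$ and*

$$Z(u)\le K\,Z(R)\qquad\text{for all }u\in A.\tag{1}$$

### 4.1 A Protected Sampling Strategy

A *population* $\Phi$ is a set of nodes with weights $w(u)$ that are powers of two. Let $t=\lceil\log_2q\rceil+1$ and $T=nt$.

**Algorithm 1** ProtectedSampler$(f,L)$

1. Let $\Phi$ contain the root, with weight 1.
2. For $i=1,\dots,n$:
   - Replace every node of $\Phi$ by its $q$ children, which inherit its weight.
   - Apply Halve$(\Phi,L)$ a total of $t$ times.
3. Return $\hat Z=\sum_{\sigma\in\Phi}w(\sigma)f(\sigma)$, together with one $\sigma\in\Phi$ drawn with probability $w(\sigma)f(\sigma)/\hat Z$. Report failure if $\hat Z=0$.

**Algorithm 2** Halve$(\Phi,L)$

1. Partition $\Phi$ into classes of equal weight. For each class $A$:
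   - Repeat $L$ times: call the selector on $A$, mark its output as *protected*, and remove that output from $A$.
   - If $|A|$ is odd, protect and remove one more node.
   - Call the remaining nodes *exposed*, and split them into pairs.
2. For each pair, toss an independent fair coin to choose a survivor. Double its weight and delete its partner. Protected nodes stay in $\Phi$ unchanged.

### 4.2 Analysis

**Theorem 1.** *Let $Z>0$, and run Algorithm 1 with an $(r,K)$-selector and $L=\lceil2KT/\varepsilon\rceil$. The probability $P(\sigma)$ of returning $\sigma$ satisfies, for every $\sigma$,*

$$e^{-\varepsilon}\,\frac{f(\sigma)}{Z}\le P(\sigma)\le e^{\varepsilon}\,\frac{f(\sigma)}{Z}.$$

*Moreover, $\mathbb{E}\hat Z=Z$ and $\operatorname{Var}\hat Z\le\varepsilon Z^2$. At most $2T(rL+1)$ nodes remain at the end of each level, and there are at most $T^2L$ selector calls.*

*Proof.* Define the *mass* of a population as $M=\sum_uw(u)Z(u)$. For a fixed $\sigma$, let $W_\sigma$ be the weight of its prefix in the population, or 0 if that prefix is absent. Initially $M=Z$ and $W_\sigma=1$. At the end $M=\hat Z$.

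Replacing nodes by their children changes neither quantity. Put $\theta=K/L\le\varepsilon/(2T)$. Applying Lemma 1 below to each of the $T$ calls to Halve, conditionally on the past, we get $\hat Z>0$ and

$$\mathbb{E}W_\sigma=1,\qquad \mathbb{E}[W_\sigma\hat Z]\le(1+\theta)^TZ,\qquad \mathbb{E}[W_\sigma/\hat Z]\le(1+2\theta)^T/Z.$$

Since $P(\sigma)=f(\sigma)\,\mathbb{E}[W_\sigma/\hat Z]$, the last inequality gives the upper bound. The lower bound follows from Cauchy–Schwarz:

$$\mathbb{E}[W_\sigma/\hat Z]\ge\frac{(\mathbb{E}W_\sigma)^2}{\mathbb{E}[W_\sigma\hat Z]}.\tag{2}$$

Multiplying the first two relations by $f(\sigma)$ and summing gives $\mathbb{E}\hat Z=Z$ and $\mathbb{E}\hat Z^2\le e^{\varepsilon/2}Z^2\le(1+\varepsilon)Z^2$.

Halve preserves the total weight, which is therefore at most $q^n$. So there are at most $T$ weight classes, which bounds the number of selector calls. A call to Halve protects at most $B=T(rL+1)$ nodes and turns $N$ nodes into at most $(N+B)/2$. A level that starts with at most $2B$ nodes thus ends with at most $B+2qB/2^t\le2B$. □

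**Lemma 1.** *Apply Halve to a population of mass $M>0$, and let $\theta=K/L$. Let $M'$ be the new mass, and let $\xi_u\in\{0,1,2\}$ be the factor applied to $w(u)$. Then $M'>0$, and for every $u$ in the population,*

$$\mathbb{E}\xi_u=1,\qquad\mathbb{E}[\xi_uM']\le(1+\theta)M,\qquad\mathbb{E}[\xi_u/M']\le(1+2\theta)/M.$$

*Proof.* Condition on the selector's answers and on the pairing. Let $b_u=w(u)Z(u)$, and let $H$ be the total mass of the protected nodes.

An exposed node $u$ was present in all $L$ calls for its class. Their outputs are disjoint and consist of nodes of weight $w(u)$. Summing (1) over these calls gives

$$b_u\le\theta H\qquad\text{for every exposed }u.\tag{3}$$

In particular $H>0$, and so $M'\ge H>0$.

Clearly $\mathbb{E}\xi_u=1$. If $u$ is protected, then $\mathbb{E}[\xi_uM']=M$. If $u$ is paired with $v$, then $\mathbb{E}[\xi_uM']=M+b_u-b_v\le(1+\theta)M$.

For the last claim, let $\mu=\mathbb{E}[1/M']$ and $\alpha_u=\mathbb{E}[\xi_u/M']$. For protected nodes $\alpha_u=\mu$. For a pair $\{u,v\}$, the number $\alpha_u$ is the expectation of $1/M'$ given that $u$ survives, and $\mu=(\alpha_u+\alpha_v)/2$. By (3), reversing the coin of this pair changes $M'$ by at most $2\theta H$, and both values are at least $H$. Hence $\alpha_u$ and $\alpha_v$ are within a factor $1+2\theta$ of each other. In all cases,

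$$\frac{\mu}{1+\theta}\le\alpha_u\le\frac{1+2\theta}{1+\theta}\,\mu.$$

Finally,

$$1=\mathbb{E}[M'/M']=\sum_ub_u\alpha_u\ge\frac{M\mu}{1+\theta}.$$

So $\mu\le(1+\theta)/M$, and $\alpha_u\le(1+2\theta)/M$. □

**Remark.** The proof never needs the population to be uniform over the pseudosolutions of its level. It needs only (3), which says that each coin risks a small share of the remaining solutions. This is why the errors add up across levels without being amplified.

### 4.3 A Guess Is Necessary and Sufficient

**Theorem 2.** *For every problem, the following are equivalent.*

*(a) It has a polynomial-time $(m,K,\gamma)$-guesser, where $m$, $K$ and $1/\gamma$ are known and polynomially bounded.*

*(b) It has an FPRAS.*

*(c) It has a sampler.*

*Moreover, the algorithms obtained from (a) use only evaluations of $f$ and calls to the guesser on the given instance.*

*Proof.* Assume (a). We treat the subtree below the given node as the instance. If its count is zero, Algorithm 1 returns $\hat Z=0$, so suppose that the count is positive. Since $f$ is computable in polynomial time, every nonzero ratio $f(\sigma)/Z$ is at least $2^{-p}$ for a polynomial $p$ in the input size.

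Run Algorithm 1 with accuracy $\varepsilon/2$, using the procedure of Lemma 2 below with $\delta=\varepsilon2^{-p}/(8T^2L)$. This takes polynomial time. For the analysis, couple this run with an ideal one in which any answer violating (1) is replaced by a single node of maximum count. Theorem 1 applies to the ideal run, and the two runs differ with probability at most $\varepsilon2^{-p}/8$.

Thus, when $f(\sigma)>0$, the ratio of $P(\sigma)$ to $f(\sigma)/Z$ lies in

$$[e^{-\varepsilon/2}-\varepsilon/8,\;e^{\varepsilon/2}+\varepsilon/8]\subseteq[e^{-\varepsilon},e^{\varepsilon}].$$

Assignments with $f(\sigma)=0$ are never returned. This proves (c).

For (b), average $\lceil8/\varepsilon^2\rceil$ independent values of $\hat Z$, reducing $\delta$ so that all runs are ideal with probability at least $7/8$. Each ideal value has variance at most $Z^2$, so Chebyshev's inequality gives (b).

That (c) implies (b) is the standard reduction of [8]. One follows a path of likely symbols, estimates each conditional probability from samples, and divides the final value of $f$ by their product. A zero count is recognized by the absence of valid samples.

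Finally, assume (b). Given two nodes, estimate each count within $1\pm1/4$ with probability at least $7/8$, and name the node with the larger estimate. This is a $(2,2,1/4)$-guesser. □

**Lemma 2.** *Given an $(m,K,\gamma)$-guesser and $0<\delta<1$, let $s=\lceil m\ln(2q^n/\delta)\rceil$. From any set $A$ of nodes of one level, we can compute a subset of size at most $ms$ that satisfies (1) with probability at least $1-\delta$. The time and the number of guesses are polynomial in $|A|$, $s$ and $1/\gamma$.*

*Proof.* A *contest* on a set of $m$ nodes presents the set to the guesser, in lexicographic order, $\lceil\ln(2s|A|/\delta)/(2\gamma^2)\rceil$ times. The node named least often *loses*, with ties broken lexicographically. The loser is named with frequency at most $1/m$. By Hoeffding's inequality, a dominant node therefore loses with probability at most $\delta/(2s|A|)$.

Start with $U=A$ and an empty output, and perform the following phase $s$ times.

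- If $|U|<m$, move all of $U$ to the output.
- Otherwise, move a uniformly random $(m-1)$-subset $R$ of $U$ to the output. Then, for each remaining $u\in U$, hold a contest on $R\cup\{u\}$, and delete $u$ from $U$ if it loses.

The output has at most $ms$ members.

To see that $U$ shrinks, choose $u$ uniformly from $U\setminus R$. Given the set $R\cup\{u\}$, the node $u$ is uniform in it, and the contest sees only the set. So $u$ loses with probability exactly $1/m$, whatever the guesser does. Each phase thus multiplies the expected size of $U$ by at most $1-1/m$. After $s$ phases, $U$ is empty except with probability $q^ne^{-s/m}\le\delta/2$.

There are at most $s|A|$ contests. Except with probability $\delta/2$, no dominant node loses any of them. In that case every deleted $u$ has $Z(u)\le KZ(R)$ for some subset $R$ of the output. Members of the output satisfy (1) because $K\ge1$. □

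### 4.4 Complexity

For Boolean variables, Algorithm 1 stores $O(n^2rK/\varepsilon)$ nodes. We have not optimized the polynomial factors. However, a polynomial dependence on both $m$ and $K$ is unavoidable, by a hidden-subtree argument as in [7].

Let $n=2\ell$ and $4\le N=2^\ell\le K(m-1)$. One instance has the $N$ solutions $u0^\ell$. A second also has all completions of a secret random prefix $h\in\{0,1\}^\ell$, for a total of $2N-1$. In both instances, no set of $m$ nodes at a level up to $\ell$ has a dominant member. At deeper levels, the counts agree except below $h$. A valid guesser can therefore behave identically on the two instances until it is shown an extension of $h$. Estimating $Z$ within $1\pm1/4$ then requires inspecting $\Omega(N)$ nodes, and $N$ can be of order $mK$.

## 5 Sampling from Dynamic Programs

Many solvers combine tables of partial solutions and discard redundant entries. We now show that this pruning routine can serve as the oracle.

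### 5.1 Programs and Pruners

A *program* is a rooted acyclic graph of $G$ gates. Each gate has a nonempty *scope* of variables, and the root's scope contains all variables. There are three kinds of gates.

- A *leaf* assigns a value to the single variable in its scope.
- A *union* has children with the same scope as its own.
- A *product* has two children whose scopes partition its own.

A *derivation* at a gate is a tree obtained by following one child of every union and both children of every product. Its *yield* is the assignment at its leaves. Two subderivations of a derivation are either nested or have disjoint scopes, so no gate occurs in it twice. Let $d\le G$ bound the number of gates in a derivation.

The program is *unambiguous* if distinct derivations at the same gate have distinct yields. For a set $Y$ of derivations, $\|Y\|$ denotes the number of distinct yields.

Each gate has a family of sets of derivations, called *tests*. The family is used only in the analysis and may be infinite. We require the following property.

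**(S)** If $x$ belongs to a test $Y$ and $v$ is a subderivation of $x$, then $v$ belongs to a test $Y'$ at its own gate such that replacing $v$ by any member of $Y'$ keeps $x$ in $Y$.

One test $Y_0$ at the root consists of the *accepted* derivations, and we can check membership in it. The *solutions* are their yields, and $Z=\|Y_0\|$. Any acceptance condition fits this framework: for each way of completing a derivation from a gate up to the root, take as a test the derivations that this completion makes accepted.

**Definition 3.** *Suppose each test $Y$ is assigned a test $Y^+$ at the same gate with $\|Y^+\|\le K\|Y\|$. An $(r,K)$-*pruner *is a deterministic procedure that receives a set $A$ of derivations at a gate and returns $R\subseteq A$, with $|R|\le r$, such that $R$ meets $Y^+$ whenever $A$ meets $Y$. It is* exact *if $Y^+=Y$ for all $Y$.*

An exact pruner computes representative sets in the usual sense [18]. It is what a dynamic program needs in order to *decide* whether a solution exists with tables of size $r$.

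### 5.2 Analysis

**Theorem 3.** *Suppose a program has an $(r,K)$-pruner, and either the pruner is exact or the program is unambiguous. Then $\mathrm{poly}(G,r,K,1/\varepsilon)$ operations, pruner calls and acceptance checks suffice to:*

1. *compute $\hat Z$ with $\mathbb{E}\hat Z=Z$ and $\operatorname{Var}\hat Z\le\varepsilon Z^2$;*
2. *return a solution or report failure, with every solution returned with probability at least $1/((1+\varepsilon)Z)$.*

*In particular, if $Z>0$, the output is within total variation distance $\varepsilon$ of uniform.*

*Proof.* **Canonical derivations.** If the program is unambiguous, call every derivation *canonical* and put $\rho=1$.

Otherwise put $\rho=r$. For a gate $g$ and an assignment $\sigma$ to its scope, define $C(g,\sigma)$ recursively. At a leaf, it contains the leaf if its yield is $\sigma$, and is empty otherwise. At any other gate, form all derivations from the children's sets for the restrictions of $\sigma$, and apply the pruner. The members of these sets are the canonical derivations. One bottom-up pass computes $C(g,\sigma)$.

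If a test contains a derivation with yield $\sigma$, then it contains a canonical one with that yield. Indeed, by (S) and induction, the children can be replaced one at a time by canonical ones with the same yields. The exact pruner then retains a member of the test.

In both cases, subderivations of canonical derivations are canonical, and each yield has at most $\rho$ canonical derivations at a gate. For each solution $\sigma$, let $x_\sigma$ be its lexicographically first accepted canonical derivation.

**The algorithm.** Put

$$J=1+\lceil d\log_2(G+1)\rceil,\qquad L=\lceil4\rho KdJ/\varepsilon\rceil,\qquad\eta=\varepsilon/(2d).$$

Process the gates bottom-up, each with its own independent coins. At a gate, form all canonical derivations $u$ whose children are in the children's populations. Give $u$ the product $W^-(u)$ of its children's weights, or 1 at a leaf. Apply Halve $J$ times, with the pruner in place of the selector, and call the resulting weight $W(u)$. Absent derivations have weight 0.

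Return $\hat Z=\sum_\sigma W(x_\sigma)$. If it is positive, also return $\sigma$ with probability $W(x_\sigma)/\hat Z$.

By induction, the total weight at a gate is at most its number of derivations, which is at most $(G+1)^d\le2^{J-1}$. Hence there are at most $J$ weight classes, and $J$ halvings leave at most $J(rL+1)$ entries. This proves the bound on the cost.

**Moments.** The weight $W(u)$ depends only on coins at or below the gate of $u$. Gates with disjoint scopes have no common descendants, so their populations are independent. Induction then gives $\mathbb{E}W(u)=1$ for every canonical $u$, and thus $\mathbb{E}\hat Z=Z$.

In a call to Halve, we have $\mathbb{E}[\xi_u\xi_v]\le1$ for $u\ne v$. Also, $\mathbb{E}\xi_u^2$ is 2 if $u$ is exposed and 1 otherwise. Define

$$\Delta(u)=\mathbb{E}W(u)^2-\mathbb{E}W^-(u)^2\ge0,\qquad\nu(u)=\min\{\|Y\|:Y\text{ is a test containing }u\}.$$

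An *antichain* is a possibly empty set of subderivations with pairwise disjoint scopes. For canonical $u,x$ at the same gate, let

$$\Gamma(u,x)=\sum_{\tau}\prod_{v\in\tau}\Delta(v),$$

where $\tau$ ranges over antichains of subderivations common to $u$ and $x$.

We claim that every canonical $u$ lying in some test satisfies

$$\Delta(u)\le\eta\,\nu(u).\tag{4}$$

By (S), the proper subderivations of $u$ also lie in tests, so we may assume (4) for them. Choose a test $Y\ni u$ with $\|Y\|=\nu(u)$. Let $X$ be the set of canonical members of $Y^+$ other than $u$, and let $W_i$ denote the weights after $i$ halvings at this gate.

If $u$ is exposed in halving $i+1$, each of the $L$ disjoint outputs of the pruner for its class contains a member of $X$ with weight $W_i(u)$. In that event, $L\,W_i(u)\le\sum_{x\in X}W_i(x)$. Therefore

$$\begin{aligned}\Delta(u)&=\sum_{i<J}\mathbb{E}\big[W_i(u)^2\,\mathbf{1}\{u\text{ is exposed in halving }i+1\}\big]\\&\le\frac1L\sum_{i<J}\sum_{x\in X}\mathbb{E}[W_i(u)W_i(x)]\\&\le\frac JL\sum_{x\in X}\mathbb{E}[W^-(u)W^-(x)]\;\le\;\frac JL\sum_{x\in X}\Gamma(u,x),\end{aligned}$$

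where the last step is Lemma 3 below.

Only proper subderivations of $u$ occur in these sums. By Lemma 4, an antichain $\tau$ is contained in at most $\rho\|Y^+\|/\prod_{v\in\tau}\nu(v)$ members of $X$. Exchanging the sums and using the inductive hypothesis,

$$\sum_{x\in X}\Gamma(u,x)\le\rho\|Y^+\|\sum_\tau\eta^{|\tau|}\le\rho\|Y^+\|(1+\eta)^d.\tag{5}$$

Since $(1+\eta)^d\le1+\varepsilon\le2$, we get $\Delta(u)\le2J\rho K\nu(u)/L\le\eta\nu(u)$. This proves (4).

Now repeat the computation in (5) with $u=x_\sigma$, the test $Y_0$, and the set of all $x_{\sigma'}$. This set has one member per yield, and (4) is now available for $x_\sigma$ itself. With Lemma 3 we obtain

$$\mathbb{E}[W(x_\sigma)\hat Z]\le\sum_{\sigma'}\Gamma(x_\sigma,x_{\sigma'})\le(1+\varepsilon)Z.$$

Summing over $\sigma$ bounds the variance. Inequality (2), with the convention $0/0=0$, gives the sampling bound. □

**Lemma 3.** *For canonical $u,x$ at the same gate, $\mathbb{E}[W(u)W(x)]\le\Gamma(u,x)$. If $u\ne x$, then also $\mathbb{E}[W^-(u)W^-(x)]\le\Gamma(u,x)$.*

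*Proof.* By independence, $\mathbb{E}W(v)^2=\Delta(v)+\prod_c\mathbb{E}W(c)^2$, where $c$ ranges over the children of $v$. Unfolding this recursion gives $\mathbb{E}W(v)^2=\Gamma(v,v)$, which settles the case $u=x$.

Let $u\ne x$. Then $\mathbb{E}[W(u)W(x)]\le\mathbb{E}[W^-(u)W^-(x)]$, so it suffices to prove the second claim. Let $\mathcal C$ be the set of maximal common subderivations. Write $W^-(u)W^-(x)$ as a product of the children's weights. We will repeatedly expand factors outside $\mathcal C$ into their children, so no factor ever lies strictly inside a member of $\mathcal C$.

Let $h$ be the last-processed gate carrying a factor $W(v)$ with $v\notin\mathcal C$, and say that $v$ comes from $u$. There is at most one more factor at $h$. It belongs to a different derivation, because $v$ is not common.

No factor at another gate depends on the coins of $h$. Factors outside $\mathcal C$ are at earlier gates. A member of $\mathcal C$ is a subderivation of $u$ that does not contain $v$, so it either lies strictly inside $v$ or has a scope disjoint from that of $h$.

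Condition on all coins except those of $h$. Since $\mathbb{E}\xi_v=1$ and $\mathbb{E}[\xi_v\xi_{v'}]\le1$ for $v'\ne v$, replacing $W$ by $W^-$ in the factors at $h$ cannot decrease the expectation. This replacement expands them into their children.

The process ends with $\prod_{v\in\mathcal C}W(v)^2$. By independence, its expectation is $\prod_{v\in\mathcal C}\Gamma(v,v)=\Gamma(u,x)$. □

**Lemma 4.** *Let $Y$ be a test and $\tau=\{v_1,\dots,v_j\}$ an antichain. The members of $Y$ that contain $\tau$ have at most $\|Y\|/\prod_i\nu(v_i)$ distinct yields.*

*Proof.* For each such yield, fix one such member. By (S), we can replace $v_1$ by derivations with $\nu(v_1)$ different yields while staying in $Y$. In each result we can do the same for $v_2$, and so on. This produces $\prod_i\nu(v_i)$ yields of $Y$, all agreeing with the starting yield outside the scopes of $\tau$. Different starting yields agree inside those scopes, so they differ outside. The sets they produce are therefore disjoint. □

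## 6 Challenging Sample Spaces

### 6.1 Asymmetric spaces with barriers

Take the formula $XORBarrier(b)$ of [1], which forces $y_1,\dots,y_b$ to equal $x_1$. Add the clauses $\neg x_1\vee v_i$ for $i\le\ell$ and $x_1\vee z_j$ for $j\le2\ell$. There are $2^\ell$ solutions with $x_1=0$ and $2^{2\ell}$ with $x_1=1$.

Run SearchTreeSampler with parameter $k\ge2$, one variable per level, in the order $x_1,y,v,z$. While the $v_i$ are being assigned, the large cluster has a single pseudosolution. Once the population is full, this node survives each level with probability $k/(2k-1)\le2/3$. So the cluster containing almost all solutions is reached with probability at most $(2/3)^{\ell-\lceil\log_2k\rceil}$.

A SAT solver can supply the missing guess. Suppose that no $m$ prefixes of one level each have a completion that satisfies $F$ with none of the other $m-1$. Then any $m$ prefixes include some $u$ for which

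$$F(u,y)\wedge\bigwedge_{v\ne u}\neg F(v,y)$$

is unsatisfiable in $y$. This $u$ is not dominant, even for $K=1$, and at most $m$ solver calls find it. Theorem 2 then gives a sampler with $\mathrm{poly}(n,m,1/\varepsilon)$ solver calls and no parity constraints.

If the solution set is a union of $c$ subcubes, then $m=c+1$ works in every variable order, since two solutions in one subcube can exchange suffixes. The formula above and the three synthetic families of [1] all have $c\le2$.

### 6.2 Automata, hidden Markov models and knapsacks

The following approximation schemes are known. We include them to show how little has to be checked.

*Nondeterministic automata* [3]. For each state, keep one prefix of $A$ that reaches it, if there is one. Every accepting completion of a member of $A$ also completes a kept prefix. This is a selector with $K=1$.

*Total variation distance between hidden Markov models* (see [14]). Here $f(uy)=\frac12|\langle\varphi(u),\psi(y)\rangle|$, where $\varphi(u)\in\mathbb{Q}^h$ concatenates the two forward vectors. Any $h+1$ prefixes satisfy a nontrivial relation $\sum_uc_u\varphi(u)=0$. By the triangle inequality, a prefix with largest $|c_u|$ is not dominant.

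*A fixed number $k$ of knapsack constraints* [19, 20]. Discard infeasible prefixes. Group the rest by their residual capacities, rounded down to powers of $1+1/n$ with zero kept separate, and keep one prefix per group. Given a completion of $u$, remove for each constraint its heaviest remaining item, as in [20]. Each load is multiplied by at most $1-1/n$, so the result completes the prefix kept from the group of $u$. This map is at most $(n+1)^k$-to-one, so we have a selector with $K=(n+1)^k$.

The last example needs the fact that Definition 2 compares only counts. Let each half of the items have sizes $(2^j,0)$ and $(0,2^j)$ for $0\le j<n/4$, and let both capacities be $C=2^{n/4}-1$. Each of the $C+1$ prefixes with load $(a,C-a)$ has a completion that fits none of the others. No small subset of them represents all completions.

### 6.3 Missed deadlines

A PERT network is a directed acyclic graph with a source, a sink and independent random edge durations. Each duration is given by a finite list of rational values and probabilities, written in binary. The project duration is the length of the longest source–sink path. Computing its distribution function is #P-hard [22].

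**Corollary 1.** *The probability that the project duration exceeds a given deadline has an FPRAS on arbitrary networks.*

*Proof.* Order the edges topologically by their tails, so that indices increase along every path. Let $f(\sigma)$ be the probability of the outcome $\sigma$ if it is late, and 0 otherwise.

For a prefix $u$, let $\lambda_u(v)$ be the length of the longest path from the source to $v$ using only its edges. For a suffix $y$, let $\lambda_y(v)$ be the length of the longest path from $v$ to the sink using only its edges. Missing paths have length $-\infty$. The project duration is $\max_v(\lambda_u(v)+\lambda_y(v))$.

Group the prefixes of positive probability by $\lfloor\log_2\Pr[u]\rfloor$. There are polynomially many groups. In each group, keep for every vertex $v$ a prefix maximizing $\lambda_u(v)$. If $uy$ is late, then $u'y$ is late for some kept $u'$ with $\Pr[u]\le2\Pr[u']$. Summing over $y$ gives (1) with $K=2$, and Theorem 1 applies. □

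The error is relative, so exponentially rare delays are covered. The same proof handles the event that the *shortest* path is at most a given length. This extends the FPRAS for two-terminal reliability in acyclic graphs [23].

### 6.4 Grammars with a budget

**Corollary 2.** *Consider a context-free grammar in Chomsky normal form with rational rule costs and a budget, all in binary, and a length $n$ in unary. There is an FPRAS for the number of distinct words of length $n$ that have a parse within the budget. These words can also be sampled within total variation distance $\varepsilon$ of uniform in polynomial time.*

*Proof.* Use a union gate for each nonterminal and interval of positions. Use a product gate for each binary rule, interval and split point, and a leaf for each terminal rule and position. Derivations are then parse trees.

The tests are the sets $\{x:\mathrm{cost}(x)\le c\}$. Property (S) holds with $Y'=\{v':\mathrm{cost}(v')\le\mathrm{cost}(v)\}$. Keeping one cheapest derivation is an exact pruner with $r=1$. Apply Theorem 3. □

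This contains both #CFG [11] and knapsack counting. The grammar may be ambiguous, and different parses of a word may have different costs.

### 6.5 Packing programs of bounded treewidth

A *packing program* is a system of rows $\sum_ia_{ji}x_i\le b_j$ over $x\in\{0,1\}^n$, with nonnegative integers written in binary. Its incidence graph joins variable $i$ to row $j$ when $a_{ji}\ne0$. The schemes of [19, 20, 21] take polynomial time for a fixed number of rows. We allow any number of rows.

**Corollary 3.** *For every fixed $k$, there is an FPRAS for the number of solutions of a packing program whose incidence graph has treewidth at most $k$. The solutions can also be sampled within total variation distance $\varepsilon$ of uniform in polynomial time.*

*Proof.* Take a nice tree decomposition of width at most $k$ with an empty root bag. For a node $g$, let $V_g$ and $I_g$ be the variables and rows that occur in its subtree but not in its bag. Rows in $I_g$ use only variables in $V_g$ or in the bag. Rows that use a variable in $V_g$ lie in $I_g$ or in the bag.

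Give each variable a union of two leaves. At these gates the tests are singletons and the pruner keeps everything. Give each node $g$ with $V_g\ne\emptyset$ a gate that combines the gates of its children and of the variable it forgets, if any. This is a product, or a union with one child. The program is unambiguous, and its derivations at $g$ are the assignments to $V_g$.

Let $\alpha$ assign the variables of the bag, and let $c$ give nonnegative capacities to the rows of the bag. The test $Y(\alpha,c)$ consists of the assignments to $V_g$ that satisfy $I_g$ together with $\alpha$, and put load at most $c_j$ on each row $j$ of the bag. At the root this is the solution set.

To check (S), let $x\in Y(\alpha,c)$ and let $v$ be its restriction to $V_h$ for a descendant $h$. Let $\alpha'$ be the values that $(x,\alpha)$ gives to the variables in the bag of $h$, and let $c'$ be the loads of $v$ on the rows in that bag. Then $v\in Y(\alpha',c')$. Substituting any member of this test satisfies $I_h$ and increases the load of no other row. So the result stays in $Y(\alpha,c)$.

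Put $Y(\alpha,c)^+=Y(\alpha,(1+1/n)c)$. Removing the heaviest remaining item for each row of the bag maps this test into $Y(\alpha,c)$, and the map is at most $(n+1)^{k+1}$-to-one. So we can take $K=(n+1)^{k+1}$.

The pruner groups assignments by their loads on the rows of the bag, rounded as in Section 6.2. For each group and each $\alpha$, it keeps one assignment that satisfies $I_g$ with $\alpha$, if there is one. It keeps polynomially many assignments. If $u\in A\cap Y(\alpha,c)$, the assignment kept for $\alpha$ and the group of $u$ lies in $Y(\alpha,c)^+$. Theorem 3 now applies. □

Nonnegativity is needed unless NP = RP, since two rows with arbitrary signs express Subset Sum.

## 7 Conclusions

We showed that level-by-level sampling becomes provably uniform once a few suitably chosen nodes are protected from subsampling. Choosing them requires only a noticeable advantage in spotting an overwhelmingly dominant node. Every self-reducible problem with an FPRAS offers such an advantage, so this one scheme, with a suitable guesser, covers all of them. The result does not make hard problems easy: for a problem without an FPRAS, it says that no polynomial-time procedure has such an advantage on all inputs. For dynamic programs, the pruning routine used to find one solution is already enough to count and sample the distinct solutions. We have not evaluated the method experimentally, and it remains to be seen which solver heuristics are good guessers in practice.

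## References

[1] S. Ermon, C. Gomes, B. Selman. Uniform solution sampling using a constraint solver as an oracle. UAI, 2012. arXiv:1210.4861.

[2] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

[3] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 2021.

[4] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.

[5] D. Aldous, U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.

[6] R. Rubinstein. Stochastic enumeration method for counting NP-hard problems. *Methodology and Computing in Applied Probability*, 2013.

[7] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Computing*, 1985.

[8] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

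[9] H. Buhrman, L. Torenvliet. P-selective self-reducible sets: a new characterization of P. *J. Computer and System Sciences*, 1996.

[10] K. Ko. On self-reducibility and weak P-selectivity. *J. Computer and System Sciences*, 1983.

[11] K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. SODA, 2026. arXiv:2406.18224.

[12] A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540, 2026.

[13] D. Lokshtanov, S. Saurabh, M. Zehavi. Efficient computation of representative weight functions with applications to parameterized counting. SODA, 2021.

[14] A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

[15] J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.

[16] I. Koutis, S. C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. *ACM Trans. Parallel Computing*, 2016.

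[17] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, P. Veselý. Relative error streaming quantiles. *J. ACM*, 2023.

[18] F. V. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM*, 2016.

[19] B. Morris, A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Computing*, 2004.

[20] M. Dyer. Approximate counting by dynamic programming. STOC, 2003.

[21] P. Gopalan, A. Klivans, R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[22] J. N. Hagstrom. Computational complexity of PERT problems. *Networks*, 1988.

[23] W. Feng, H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. ICALP, 2024.
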